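# An asymptotically exact compact formulation for choice revenue management on thin networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual approximations to the choice network revenue management dynamic program become exact as capacities grow. We show that a different approximation becomes exact, at any capacities, as the network becomes *thin*. In a thin network the resources form blocks of bounded size, two blocks share at most a fraction $\eta$ of their demand ceilings, and each customer segment puts appreciable weight on a bounded number of blocks. We assume multinomial logit choice, disjoint consideration sets and products of bounded size.

We give a nonconvex deterministic program of polynomial size that approximates the optimal revenue. Its error, divided by the largest fare and a measure of total demand, is at most a constant times a fixed power of $\eta$. This holds uniformly in the capacities, the horizon and the size of the network, and arrivals may be nonstationary. The program has an optimal solution described by one bid-price table per block. When demand per block is bounded, these tables, with prescribed tie-breaking, give an asymptotically optimal policy. In contrast, the affine and piecewise-linear bounds can stay 29% above the optimal revenue on arbitrarily thin networks. Unless P = NP, no approximation computable in polynomial time has vanishing error on all thin networks.

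## 1 Introduction

In network revenue management (NRM), a firm sells products that draw on perishable resources, and customers choose among the products that are open when they arrive. Airlines are the standard example, with itineraries as products and flight legs as resources. The optimal controls solve a dynamic program whose state records the remaining capacity of every resource, so the program cannot be solved at realistic sizes.

A long line of work replaces it with linear programs. These include the choice deterministic linear program ($CDLP$) of Gallego, Iyengar, Phillips, and Dubey [6] and Liu and van Ryzin [14], and the tighter affine relaxation ($AF$) of Zhang and Adelman [23]. Kunnumkal and Talluri [13] show that separating the $AF$ constraints is NP-complete even for one multinomial logit (MNL) segment. They trace the difficulty to a term that couples the status of a resource with that of products on other resources. By weakening this term they obtain compact bounds between $AF$ and $CDLP$.

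Their experiments raise a further question. On one hub-and-spoke problem with eight spokes, $CDLP$ gives 5,460 and $AF$ gives 5,288, while the best policy tested earns 4,497. Most of the uncertainty about the optimal revenue therefore lies below $AF$. Is $AF$ itself far from the dynamic program on such networks, or do controls based on separable value functions lose too much? Can any compact formulation capture the dynamic program when capacities are small?

We answer these questions in the limit where each part of the network shares its demand with many other parts. Our contributions, all for MNL segments with disjoint consideration sets, are as follows.

1. We introduce the product-form program ($PF$), which treats the remaining capacities of different blocks of resources as independent. We prove that it is asymptotically exact on thin networks (Theorem 1). The additive error, per unit of demand and fare, does not depend on the capacities, the horizon or the network size. The network need not be symmetric or dense. The result covers hub-and-spoke networks with well-spread demand and single-segment models with well-spread weights.

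2. We show that $PF$ has an optimal solution given by bid-price tables, which satisfy one small recursion per block. When demand per block is bounded, the resulting policy is asymptotically optimal among all policies (Theorem 2). On hub-and-spoke networks it is a greedy policy for a value function that is separable across spokes.

3. We show that linear programs over separable value functions, including $AF$, can remain 29% too high in the same limit. We also show that no polynomial-time computation has vanishing error on all thin networks unless P = NP. The nonconvexity of $PF$ reflects this hardness.

The main obstacle is that an optimal policy observes the whole network and may deliberately correlate the capacities of different resources. We handle this by revealing the entire trajectory, future included, of a small random set of blocks. This removes most of the dependence, and we prove that it barely changes the sales process.

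We review related work in §2 and define the model in §3. In §4 we state $PF$ and the main theorem, whose two directions are proved in §5 and §6. We derive the bid prices in §7 and the negative results in §8.

## 2 Literature review

Liu and van Ryzin [14] show that $CDLP$ is asymptotically exact when capacity and demand grow together. Jasin and Kumar [10] obtain bounded loss in that regime by re-solving, under nondegeneracy. Gallego, Ratliff, and Shebalov [7] give a compact sales-based form of $CDLP$ for MNL choice, on which our formulation builds. Tighter bounds come from affine approximations [13, 23], piecewise-linear approximations (Meissner and Strauss [17]) and Lagrangian relaxation (Topaloglu [20]).

For arbitrary capacities, Ma, Rusmevichientong, Sumida, and Topaloglu [16] obtain a fraction $1/(1+L)$ of the optimal revenue when products use at most $L$ resources. Ma, MacRury, and Zhang [15] show that this factor is tight against the fluid bound when $L$ is a prime power. We are not aware of a published result that gives vanishing error at fixed capacities on general thin networks.

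Treating links as independent is classical for loss networks with diverse routing, as are the associated shadow prices; see Whitt [22] and Kelly [12]. For centrally controlled systems of identical agents, Gast, Gaujal, and Le Boudec [8] and Cecchin [5] prove convergence to a mean-field control problem. The closest work without symmetry is that of Jackson and Lacker [9]. They show that distributed controls are nearly optimal for weakly interacting diffusions, assuming convex costs or a smallness condition. Our model has jumps, and Theorem 1 needs neither convexity nor a short horizon.

Several of our tools are borrowed. Conditioning on a random sample to remove correlations appears in Montanari [18] and Raghavendra and Tan [19], and Brandão and Harrow [2] apply it to graphs of high degree. Our sampling rate follows an argument of Katz and Trevisan [11]. Discarding capacity to preserve prescribed marginals is used in online matching by Braverman et al. [3, 4]. The new step is to condition a controlled process on its future and still recover a feasible control.

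## 3 Problem formulation

There are $\tau$ periods, indexed by $t$. Resource $i$ has a positive integer capacity $r_i^1$. Product $j$ has fare $f_j\in[0,F]$ and consumes a nonzero 0/1 vector $a_j$ of resources. It is available in state $r$ if $a_j\le r$.

### 3.1 Demand model

At most one customer arrives in each period. She belongs to segment $l$ with probability $\lambda_{l,t}$, independently of the past. The segments have disjoint consideration sets $\mathcal C_l$. When offered $S\subseteq\mathcal C_l$, she buys $j\in S$, or buys nothing, with respective probabilities
$$P_j^l(S)=w_jP_0^l(S),\qquad P_0^l(S)=\frac1{1+\sum_{j\in S}w_j},$$
where the weights $w_j$ are positive. The following fact is known from [7] and Topaloglu [21].

**Lemma 1.** *Suppose $0\le p_j\le w_jp_0$ for $j\in\mathcal C_l$, where $p_0=1-\sum_jp_j$. Then some random offer set sells each $j$ with probability $p_j$. It never contains a product with $p_j=0$ and always contains those with $p_j=w_jp_0$.*

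*Proof.* Let $S(\theta)=\{j:p_j>\theta w_jp_0\}$. Draw $\theta\in[0,1)$ with density $p_0(1+\sum_{j\in S(\theta)}w_j)$, which integrates to $p_0+\sum_jp_j=1$. Then $j$ sells with probability $\int_0^1p_0w_j\mathbb 1_{[j\in S(\theta)]}\,d\theta=p_j$. □

The hypothesis of the lemma continues to hold if we lower any of the $p_j$.

### 3.2 Choice dynamic program

The optimal revenue is $V^{DP}=V_1(r^1)$, where $V_{\tau+1}=0$ and
$$V_t(r)=V_{t+1}(r)+\sum_l\lambda_{l,t}\max_S\sum_{j\in S}P_j^l(S)\big[f_j+V_{t+1}(r-a_j)-V_{t+1}(r)\big].\tag{1}$$
Each maximum is over sets of available products in $\mathcal C_l$. A policy is *greedy* for an approximation $\hat V$ if it offers maximizers of (1) with $\hat V_{t+1}$ in place of $V_{t+1}$.

### 3.3 Thin networks

Fix positive integers $g$ and $k$. Constants in $O(\cdot)$ depend only on these two numbers.

We partition the resources into *blocks* $b$ of at most $g$ resources each. For example, a block may hold the parallel flights that serve one spoke. We write $r_b$ and $a_{j,b}$ for restrictions to block $b$, and $r_A$ for the restriction to a set $A$ of blocks. A *pattern* $a$ is a nonzero 0/1 vector on a block.

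Each segment has a designated set $B_l$ of blocks, its *core*, which may be empty. These are the blocks on which it may put large weight. The *scope* $A_j$ of a product $j\in\mathcal C_l$ consists of $B_l$ and the blocks that $j$ uses.

The products of a segment that have the same scope form a *market* $m$, with scope $A_m$. The set $\mathcal M_l$ of markets of segment $l$ always includes the *core market*, with scope $B_l$, even if it has no products. We assume
$$|A_m|\le k+1,\qquad |A_m\setminus B_l|\le k\qquad\forall m\in\mathcal M_l.$$
Put $w_m=1$ for a core market and $w_m=\sum_{j\in m}w_j$ for any other market. Let $\lambda_{m,t}=\lambda_{l,t}w_m$. Under any policy and after any history, a sale in market $m$ has probability at most $\lambda_{m,t}$.

**Definition.** Let $0<\eta\le1/2$. An instance is *$\eta$-thin*, with demand ceilings $\nu_{b,t}$, if for all $t$, $l$ and $b\ne b'$,
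$$\sum_{m:\,b\in A_m}\lambda_{m,t}\le\nu_{b,t}\le\eta,\qquad
\sum_{m:\,b,b'\in A_m}\lambda_{m,t}\le\eta\,\nu_{b,t},\qquad
\sum_{m\in\mathcal M_l:\,b\in A_m\setminus B_l}w_m\le\eta.\tag{2}$$

The first condition says that a block sees little demand in one period. The second says that two blocks share little demand. The third says that a segment puts little weight on any one block outside its core. We measure the demand on a block and the total demand by
$$L_b=\sum_t\nu_{b,t},\qquad N=\sum_bL_b+\sum_{t,l}\lambda_{l,t}.$$
Note that $\sum_{t,m}\lambda_{m,t}\le N$.

In the following two examples, $N$ is a constant multiple of the expected number of customers. Let $\lambda_t=\sum_l\lambda_{l,t}$, let $\gamma\ge1$ be a constant, and let $8\gamma\le d\le n$.

*Hub-and-spoke networks.* There are $n$ spokes, each forming a block. As in [13], each origin-destination pair is a segment, and we take its one or two spokes as its core. Suppose each spoke has connecting demand with at most $d$ others. Suppose also that arrival probabilities are at most $\gamma\lambda_t/n$ for local segments and $\gamma\lambda_t/(nd)$ for connecting segments. Then (2) holds with $k=1$, $\nu_{b,t}=4\gamma\lambda_t/n$ and $\eta=4\gamma/d$.

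*A single MNL segment.* There are $n$ resources, each forming a block. The core is empty and products use at most $k$ resources. Suppose the products on one resource have total weight at most $\gamma/n$, and those common to two resources have total weight at most $\gamma/(nd)$. Then (2) holds with $\nu_{b,t}=\gamma\lambda_t/n$ and $\eta=\gamma/d$.

We mostly use (2) in the following form. A family of weights $\alpha_m\ge0$ and sets $D_m$ of at most $k$ blocks is *spread* if $\sum_m\alpha_m\le1$ and $\sum_{m:\,b\in D_m}\alpha_m\le\eta$ for every $b$. A spread family satisfies
$$\sum_{m,m':\,D_m\cap D_{m'}\ne\emptyset}\alpha_m\alpha_{m'}\le k\eta.\tag{3}$$
By (2), the following families are spread.

- The *family of block $b$* in a period with $\nu_{b,t}>0$ has $\alpha_m=\lambda_{m,t}/\nu_{b,t}$ and $D_m=A_m\setminus\{b\}$, for the markets with $b\in A_m$.
- The *family of segment $l$* has $\alpha_m=w_m/W_l$ and $D_m=A_m\setminus B_l$, for $m\in\mathcal M_l$. Here $W_l=\sum_{m\in\mathcal M_l}w_m\ge1$, and $\sum_{t,l}\lambda_{l,t}W_l\le N$.

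Finally, we call a block *small* if $L_b\le\eta^{-1/2}$ and *large* otherwise.

## 4 The product-form program

The program has a distribution $\mu_{b,t}$ for the remaining capacity of each block in each period. We write $E_t$ for expectation when the blocks are independent with these distributions. The expression $E_t[\,\cdot\,|r_A]$ fixes the blocks in $A$ and averages over the others, so it is defined for every $r_A$.

The other variables are sales rates $x_{j,t}(r_{A_j})$ and no-purchase rates $x_{0,t}^l(r_{B_l})\ge0$. They determine the rate at which block $b$ loses pattern $a$:
$$U_{b,t}(a,r)=\sum_l\lambda_{l,t}\sum_{j\in\mathcal C_l:\,a_{j,b}=a}x_{j,t}(r_{A_j}),\qquad u_{b,t}(a|r_b)=E_t[U_{b,t}(a,\cdot)\,|\,r_b].\tag{4}$$
With $\mu_{b,1}$ the point mass at $r_b^1$, the program is
$$V^{PF}=\max_{x,\mu}\ \sum_t\sum_l\sum_{j\in\mathcal C_l}\lambda_{l,t}f_jE_t[x_{j,t}]$$
subject to, for all indices and states,
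$$0\le x_{j,t}(r_{A_j})\le w_j\,x_{0,t}^l(r_{B_l})\,\mathbb 1_{[a_j\le r]},\tag{5}$$
$$x_{0,t}^l(r_{B_l})+\sum_{j\in\mathcal C_l}E_t[x_{j,t}\,|\,r_{B_l}]=1,\tag{6}$$
$$\mu_{b,t+1}(r_b)=\mu_{b,t}(r_b)+\sum_a\big[\mu_{b,t}(r_b+a)u_{b,t}(a|r_b+a)-\mu_{b,t}(r_b)u_{b,t}(a|r_b)\big].\tag{7}$$
Terms that refer to states above $r_b^1$ are zero.

Constraints (5) and (6) are state-dependent versions of the sales-based constraints of [7]. We may assume that the largest capacity $c$ is at most $\tau$. Each function above has at most $(1+c)^{g(k+1)}$ entries, so $PF$ has polynomial size for fixed $g$ and $k$.

We write $\mathrm{Rev}(x)$ for the objective value. Even if (6) holds only with "$\le$", we have
$$\sum_{j\in m}x_{j,t}\le w_m\qquad\text{for every market }m.\tag{8}$$
Hence $\mathrm{Rev}(x)\le FN$ and $\sum_au_{b,t}(a|r_b)\le\nu_{b,t}$. Thus (7) describes a Markov chain that moves from $r_b$ to $r_b-a$ with probability $u_{b,t}(a|r_b)$.

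**Theorem 1.** *For every $\eta$-thin instance,*
$$|V^{DP}-V^{PF}|=O(\varepsilon FN),\qquad\text{where }\varepsilon=\big(\eta^{1/k}\log(1/\eta)\big)^{1/4}.$$
*Moreover, every feasible solution $x$ of $PF$ yields an explicit policy with expected revenue at least $\mathrm{Rev}(x)-O(\eta^{1/4}FN)$.*

The theorem follows from Propositions 1 and 2 below.

## 5 From the program to a policy

Fix a feasible solution and put $T_{l,t}(r)=x_{0,t}^l(r_{B_l})+\sum_{j\in\mathcal C_l}x_{j,t}(r_{A_j})$. Constraints (5) and (6) force $x_{0,t}^l>0$, so $T_{l,t}>0$. We drop the index $t$ when it is clear, and read $\min\{1,y/0\}$ as 1.

### 5.1 The tracking policy

The policy keeps a virtual capacity vector $R$, initially $r^1$. In each period it computes
$$p_j^\circ=x_j(R)\,\min\Big\{1,\frac1{T_l(R)}\Big\}\prod_{b:\,a_{j,b}\ne0}\min\Big\{1,\frac{u_b(a_{j,b}|R_b)}{U_b(a_{j,b},R)}\Big\}.$$
It sets $p_j=p_j^\circ$ if $j$ is actually available and $p_j=0$ otherwise. Since $p_j\le x_j(R)/T_l(R)$, Lemma 1 implements these sale probabilities.

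Let $\tilde U_b(a)$ be the resulting probability that a sale uses pattern $a$ of block $b$. By construction $\tilde U_b(a)\le u_b(a|R_b)$, and this remains true with $p^\circ$ in place of $p$. The virtual capacities are updated as follows, with independent randomization for each block.

- A small block used by the sale loses the pattern sold.
- Any other small block *discards* pattern $a$ with probability $(u_b(a|R_b)-\tilde U_b(a))/(1-\sum_{a'}\tilde U_b(a'))$. These probabilities sum to at most $\nu_b$.
- A large block ignores the sale and loses pattern $a$ with probability $u_b(a|R_b)$.

Given the past, every block therefore loses pattern $a$ with probability exactly $u_b(a|R_b)$. On small blocks the virtual capacity never exceeds the actual capacity.

### 5.2 Performance

**Lemma 2.** *For every $t$ and every set $A$ of at most $2k+2$ blocks, the law of $R_A^t$ is within $O(\sqrt\eta)$ of $\prod_{b\in A}\mu_{b,t}$ in total variation.*

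*Proof.* Large blocks move independently of all the others in each step, so we consider only the small blocks of $A$. Given the past, let $P$ be the joint law of their moves and let $Q$ be the product of its marginals.

Under $P$, two blocks $b$ and $b'$ both move only if the sale uses both or at least one discards. This has probability at most $\eta\nu_b+2\nu_b\nu_{b'}\le3\eta\nu_b$. Under $Q$ the probability is at most $\eta\nu_b$. Let $\beta$ be the sum of these probabilities over both laws and all pairs.

Both laws give probability at least $1-\sum_{b,a}u_b(a|R_b)$ to the event that no block moves. Both give the event that only $b$ moves, and by $a$, probability at least
$$u_b(a|R_b)-(P+Q)(b\text{ moves by }a\text{ and another block moves}).$$
Adding these bounds shows that $P$ and $Q$ share mass at least $1-2\beta$.

We can therefore couple $R_A$, step by step, with independent chains that follow (7). The coupling fails with probability $O(\eta\sum_bL_b)$, where the sum is over the small blocks of $A$. This is $O(\sqrt\eta)$. □

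**Lemma 3.** *Let $\Gamma_t=\sum_l\lambda_{l,t}|T_{l,t}(R^t)-1|+\sum_{b,a}|U_{b,t}(a,R^t)-u_{b,t}(a|R_b^t)|$. Then $\sum_tE\Gamma_t=O(\eta^{1/4}N)$.*

*Proof.* Using the family of block $b$, write $(U_b-u_b)/\nu_b=\sum_m\alpha_m\xi_m$, where
$$\xi_m=\frac1{w_m}\sum_{j\in m:\,a_{j,b}=a}\big(x_j-E_t[x_j|r_b]\big).$$
By (8), $|\xi_m|\le1$. If $D_m\cap D_{m'}=\emptyset$, then under the product law $\xi_m$ and $\xi_{m'}$ are independent given $r_b$, with conditional mean zero. For such pairs Lemma 2 gives $|E[\xi_m\xi_{m'}]|=O(\sqrt\eta)$ at $R^t$. The other pairs have total weight at most $k\eta$ by (3). The second moment of $\sum_m\alpha_m\xi_m$ is thus $O(\sqrt\eta)$, and $E|U_b-u_b|=O(\eta^{1/4}\nu_b)$.

Similarly, (6) gives $(T_l-1)/W_l=\sum_m\alpha_m\xi_m$ for the family of segment $l$, now with $\xi_m=w_m^{-1}\sum_{j\in m}(x_j-E_t[x_j|r_{B_l}])$. The same argument gives $E|T_l-1|=O(\eta^{1/4}W_l)$. Summing the two estimates proves the lemma. □

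**Proposition 1.** *Let $\ell_t=\sum_l\lambda_{l,t}\sum_{j\in\mathcal C_l}(x_{j,t}(R^t)-p_{j,t})$. Then $\sum_tE\ell_t=O(\eta^{1/4}N)$, and the tracking policy earns at least $\mathrm{Rev}(x)-O(\eta^{1/4}FN)$ in expectation.*

*Proof.* Passing from $x$ to $p^\circ$ contributes at most $\sum_l\lambda_l(T_l-1)^++\sum_{b,a}(U_b-u_b)^+\le\Gamma_t$ to $\ell_t$. Passing from $p^\circ$ to $p$ affects only products that use an exhausted resource of a large block.

Fix a resource $i$ in a large block $b$. Let $X_t$ and $X_t'$ be its actual and virtual consumption in period $t$. Given the past, the mean of $X_t$ is at most that of $X'_t$, which is at most $\nu_{b,t}$. Hence $\sum_{s\le t}(X_s-X_s')\le M_t$, where $M$ is the martingale part of this sum and $EM_\tau^2\le2L_b$.

Let $\sigma$ be the period in which the last actual unit of $i$ is sold, with $\sigma=\tau$ if there is none. The expected contribution of products blocked by $i$ is at most $E\sum_{t>\sigma}X_t'$. If $\sigma<\tau$, then
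$$\sum_{t>\sigma}X_t'\le r_i^1-\sum_{t\le\sigma}X_t'=\sum_{t\le\sigma}(X_t-X_t')\le M_\sigma.$$
The contribution is therefore at most $E|M_\sigma|\le\sqrt{2L_b}\le\sqrt2\,\eta^{1/4}L_b$. Together with Lemma 3, this proves the first claim.

By Lemma 2 and (8), $\sum_{t,l,j}\lambda_{l,t}f_jE[x_{j,t}(R^t)]\ge\mathrm{Rev}(x)-O(\sqrt\eta FN)$. The policy earns at least the left side minus $F\sum_tE\ell_t$. □

## 6 From an optimal policy to the program

Fix an optimal deterministic policy. Let $r^t$ be its state, let $\omega_t$ be the product sold in period $t$ (0 if none), and let $\mathcal F_t=(\omega_1,\dots,\omega_{t-1})$. For a set $D$ of blocks, $G_D$ denotes the whole trajectory $(r_D^1,\dots,r_D^{\tau+1})$.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms. Besides the chain rule we use the standard inequalities
$$\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)\quad\text{(Pinsker)},\qquad\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le\mathrm{KL}(P\|Q).$$

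### 6.1 Revealing a few trajectories removes dependence

Let $q=\eta^{1/k}$ and let $s$ be a positive integer. Independently of the sales process, draw independent sets $Y_1,\dots,Y_s$, each containing every block independently with probability $q$. Put $Z_n=Y_1\cup\dots\cup Y_n$, with $Z_0=\emptyset$. Let $Z=Z_n$ for a uniformly random $n\in\{0,\dots,s-1\}$. Information quantities below are computed with these sets held fixed.

**Lemma 4.** *Let $X$ be a discrete random variable defined jointly with the sales process. For every spread family,*
$$E_Z\sum_m\alpha_m\sqrt{I(X;G_{D_m}|G_Z)}\le\sqrt{(k+1)H(X)/s}.$$

*Proof.* Given $n$ and $Z_n$, let $\psi(D)=\sqrt{I(X;G_D|G_{Z_n})}$. This function is nondecreasing in $D$. Let
$$M=\sum_m\alpha_mq^{-|D_m|}\mathbb 1_{[D_m\subseteq Y_{n+1}]}.$$
The event $D_m\subseteq Y_{n+1}$ has probability $q^{|D_m|}$ and implies $\psi(D_m)\le\psi(Y_{n+1})$. The left side of the claim is therefore at most $E[M\psi(Y_{n+1})]$. By (3),
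$$EM^2=\sum_{m,m'}\alpha_m\alpha_{m'}q^{-|D_m\cap D_{m'}|}\le1+k\eta q^{-k}=k+1.$$
Also $\psi(Y_{n+1})^2=H(X|G_{Z_n})-H(X|G_{Z_{n+1}})$. These terms telescope, so their average over $n$ is at most $H(X)/s$. The Cauchy–Schwarz inequality completes the proof. □

### 6.2 Revealing them barely changes the sales process

The trajectories $G_Z$ contain information about the future. The policy could even use sales on $Z$ to signal what has happened elsewhere. The next lemma limits this effect in terms of the demand on $Z$.

**Lemma 5.** *Fix $Z$ and let $L_Z=\sum_{b\in Z}L_b$. Put $\pi_{j,t}=P(\omega_t=j|\mathcal F_t)$ and $\pi_{j,t}'=P(\omega_t=j|\mathcal F_t,G_Z)$. Then*
$$\sum_t\sum_{j\ne0}E|\pi_{j,t}'-\pi_{j,t}|=O\big(\sqrt{L_ZN}\big).$$

*Proof.* Let $C_t=r_Z^t-r_Z^{t+1}$. This is a function of $\omega_t$, and $G_Z$ is equivalent to $(C_1,\dots,C_\tau)$. The chain rule gives
$$H(G_Z)=\sum_tI(\omega_t;G_Z|\mathcal F_t)=\sum_t\big[H(C_t|\mathcal F_t)+I(\omega_t;G_Z|\mathcal F_t,C_t)\big].$$
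Since $H(G_Z)\le\sum_tH(C_t)$, we obtain
$$\sum_tI(\omega_t;G_Z|\mathcal F_t,C_t)\le\sum_tI(C_t;\mathcal F_t).\tag{9}$$

To bound the right side, take a nonzero value $y$ of $C_t$. Let $\bar\lambda(y)$ be the sum of $\lambda_{m,t}$ over the markets that contain a product whose consumption on $Z$ is $y$. Then $P(y|\mathcal F_t)\le\bar\lambda(y)$ and $\sum_{y\ne0}\bar\lambda(y)\le2^{g(k+1)}\sum_{b\in Z}\nu_{b,t}$. Writing $P(y)=P(C_t=y)$, we have
$$I(C_t;\mathcal F_t)\le\sum_{y\ne0}P(y)\log\frac{\bar\lambda(y)}{P(y)}+P(0)\log\frac1{P(0)}\le\sum_{y\ne0}\bar\lambda(y)+1-P(0)\le2\sum_{y\ne0}\bar\lambda(y).$$
Both sides of (9) are therefore $O(L_Z)$.

Let $\pi_{j,t}''=P(\omega_t=j|\mathcal F_t,C_t)$. The left side of (9) equals $\sum_tE\,\mathrm{KL}(\pi_t'\|\pi_t'')$. By Cauchy–Schwarz,
$$\sum_{t,\,j\ne0}E|\pi'_{j,t}-\pi''_{j,t}|\le\Big(\sum_{t,\,j\ne0}E\big(\sqrt{\pi'_{j,t}}-\sqrt{\pi''_{j,t}}\big)^2\Big)^{1/2}\Big(2\sum_{t,\,j\ne0}E[\pi'_{j,t}+\pi''_{j,t}]\Big)^{1/2}.$$
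This is $O(\sqrt{L_ZN})$, because the expected number of sales is at most $N$. Finally,
$$E\big[\|\pi_t''-\pi_t\|_1\,\big|\,\mathcal F_t\big]=2\Big(1-\sum_yP(y|\mathcal F_t)^2\Big)\le4P(C_t\ne0|\mathcal F_t).$$
These terms sum to at most $4L_Z\le4\sqrt{L_ZN}$. □

### 6.3 Repairing an approximate solution

The conditioned process will satisfy the constraints of $PF$ only approximately. We need a repair whose cost does not compound over time. An *approximate solution* consists of the following.

- For each small block, transition probabilities $\kappa_{b,t}(a|r_b)$ that vanish unless $a\le r_b$. They define a Markov chain started at $r_b^1$, whose laws $\mu_{b,t}$ define $E_t$.
- For each large block, numbers $\kappa_{b,t}(a)\ge0$ with $\sum_{t,a}\kappa_{b,t}(a)\,a\le r_b^1$.
- Rates $x$ that depend only on the small blocks among their arguments. They satisfy (5) with availability checked on small blocks only, and (6) with "$\le$".

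We compute $u$ from $x$ by (4). For a large block it does not depend on $r_b$.

**Lemma 6.** *For every approximate solution,*
$$V^{PF}\ge\mathrm{Rev}(x)-F\sum_{t,b,a}E_t\big(u_{b,t}(a|\cdot)-\kappa_{b,t}(a|\cdot)\big)^+-g\eta^{1/4}FN.$$

*Proof.* We proceed in three steps.

(i) *Removing excess sales.* Multiply $x_j$ by the factor $\min\{1,\kappa_b/u_b\}$, evaluated at $(a_{j,b}|r_b)$, for each block $b$ that $j$ uses. The objective falls by at most the second term in the claim. The new rates $\hat u$ satisfy $\hat u\le\kappa$.

(ii) *Adding the large blocks.* Give each large block an independent chain started at $r_b^1$. In period $t$ it attempts pattern $a$ with probability $\hat u_{b,t}(a)$, and it stays put if $a\not\le r_b$. Multiply each $x_j$ by the indicator that $j$ is available on the large blocks. Expected sales fall by at most the expected number of failed attempts.

Let $Q_i$ count the attempts that involve resource $i$. At most $(Q_i-r_i^1)^+$ attempts fail because $i$ is exhausted. The variable $Q_i$ is a sum of independent indicators, with mean at most $r_i^1$ and variance at most $L_b$. So $E(Q_i-r_i^1)^+\le\sqrt{L_b}\le\eta^{1/4}L_b$. This accounts for the third term.

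(iii) *Restoring equality in (7).* Every block now has a chain $R_b$ whose transition probabilities are at least the rates (4) of the current $x$. Independently for each block, mark a move as a sale with probability equal to the ratio of that rate to the transition probability. Let $R_b'$ be $r_b^1$ minus the marked moves. Then $R_b'\ge R_b$, and the pairs $(R_b,R_b')$ are independent across blocks.

Let $\mu'_{b,t}$ be the law of $R'_b$ in period $t$. At states of positive probability define
$$x_j'=E[x_j(R)\,|\,R'_{A_j}],\qquad x_0'^{\,l}=E[x_0^l(R)\,|\,R'_{B_l}],$$
and set both to zero at other states. Independence gives $E[x_0^l(R)|R'_{A_j}]=x_0'^{\,l}$. Together with $R'\ge R$, this yields (5). Averaging (6) given $R'_{B_l}$ yields (6) with "$\le$".

Given $R_b'$, a marked move by $a$ has probability $E[U_b(a,R)|R_b']$, which is the rate (4) computed from $x'$ and $\mu'$. Thus (7) holds. The objective is unchanged, and raising $x_0'^{\,l}$ makes (6) an equality. □

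### 6.4 The upper bound

**Proposition 2.** $V^{DP}\le V^{PF}+O(\varepsilon FN)$.

*Proof.* Let $y^t$ be the restriction of $r^t$ to the small blocks, so that $y_A$ refers only to the small blocks of $A$. Let $p_{j,t}$ and $p_{0,t}^l$ be the choice probabilities under the sets that the policy offers. They are functions of $\mathcal F_t$, and $\pi_{j,t}=\lambda_{l,t}p_{j,t}$.

(i) *An approximate solution.* Fix $Z$ and a value of $G_Z$, and write $P'$ and $E'$ for the conditional law and expectation. Conditional quantities at states of probability zero are set to zero. Define
$$\kappa_{b,t}(a|y_b)=P'(r_b^t-r_b^{t+1}=a\,|\,y_b^t=y_b).$$
For a small block, the chain with these transitions has the same laws $\mu_{b,t}$ as $r_b^t$ under $P'$. For a large block there is nothing to condition on, and $\sum_{t,a}\kappa_{b,t}(a)a\le r_b^1$ because the policy respects capacity.

Fix a period and a segment $l$, and let
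$$\bar x_j=E'[p_j|y_{A_j}],\qquad\bar x_0=E'[p_0^l|y_{B_l}],\qquad\tilde x_j=\min\{\bar x_j,w_j\bar x_0\},\qquad\tilde T=\bar x_0+\sum_jE_t[\tilde x_j|y_{B_l}].$$
Set $x_j=\tilde x_j/\max\{1,\tilde T\}$ and $x_0^l=\bar x_0/\max\{1,\tilde T\}$. Then $(\kappa,x)$ is an approximate solution.

(ii) *Its errors.* Write $\mu(y_A)=\prod_b\mu_b(y_b)$, with the product over the small blocks of $A$. For $m\in\mathcal M_l$ define
$$\delta_m=\sum_{y_{A_m}}|P'(y_{A_m})-\mu(y_{A_m})|,\qquad\delta_m'=E'\big|E'[p_0^l|y_{A_m}]-\bar x_0\big|,$$
and put $d_l=\sum_{m\in\mathcal M_l}w_m(\delta_m+\delta_m')$.

Since $p_j\le w_jp_0^l$, we have $\sum_{j\in m}E'(\bar x_j-\tilde x_j)\le w_m\delta_m'$. For the core market both sides are zero. Also $\sum_{j\in m}\tilde x_j\le w_m$. It follows that
$$\sum_{j\in\mathcal C_l}\sum_{y_{A_j}}|P'(y_{A_j})\bar x_j-\mu(y_{A_j})\tilde x_j|\le d_l.\tag{10}$$
Because $p_0^l+\sum_jp_j=1$, for each core state we have
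$$\mu(y_{B_l})(\tilde T-1)=\big(P'(y_{B_l})-\mu(y_{B_l})\big)(1-\bar x_0)+\sum_j\sum_{y_{A_j\setminus B_l}}\big(\mu(y_{A_j})\tilde x_j-P'(y_{A_j})\bar x_j\big).$$
Summing absolute values gives $E_t|\tilde T-1|\le2d_l$. The final rescaling lowers $\sum_jE_t\tilde x_j$ by at most $E_t(\tilde T-1)^+$. Hence (10) holds for $x$ in place of $\tilde x$, with $3d_l$ on the right.

Let
$$\Delta_1=\sum_{t,m}\lambda_{m,t}(\delta_{m,t}+\delta_{m,t}'),\qquad\Delta_2=\sum_{t,\,j\ne0}E'|\pi_{j,t}'-\pi_{j,t}|.$$
We have shown that $\mathrm{Rev}(x)\ge\sum_{t,j}f_jE'\pi_{j,t}-3F\Delta_1$. Moreover,
$$\mu_{b,t}(y_b)\kappa_{b,t}(a|y_b)=\sum_{j:\,a_{j,b}=a}E'\big[\mathbb 1_{[y_b^t=y_b]}\pi_{j,t}'\big],$$
where for a large block the factor $\mu_{b,t}(y_b)$ and the indicator equal 1. Replace $\pi'$ by $\pi$ here and apply (10) for $x$. Each product uses at most $k+1$ blocks, so
$$\sum_{t,b,a}E_t|u_{b,t}-\kappa_{b,t}|\le(k+1)(3\Delta_1+\Delta_2).$$
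Now apply Lemma 6 and average over $Z$ and $G_Z$. Since $\sum_{t,j}f_jE\pi_{j,t}=V^{DP}$, we get
$$V^{DP}\le V^{PF}+F\cdot O\big(E\Delta_1+E\Delta_2+\eta^{1/4}N\big).\tag{11}$$

(iii) *Bounding the errors.* Each block lies in $Z$ with probability at most $sq$. Lemma 5 and Jensen's inequality give $E\Delta_2=O(\sqrt{sq}\,N)$.

For $\Delta_1$, fix $Z$. Split off the blocks of $A_m$ one at a time and apply Pinsker's and Jensen's inequalities. This gives
$$E\delta_{m,t}\le\sum_{b\in A_m}\sqrt{2I(y_b^t;G_{A_m\setminus\{b\}}|G_Z)}.$$
Let $\chi_{l,t}$ be a bit that, given the entire sales process, equals 1 with probability $p_{0,t}^l$. The same inequalities give
$$E\delta_{m,t}'\le\sqrt{I(\chi_{l,t};y^t_{A_m\setminus B_l}|y_{B_l}^t,G_Z)}\le\sqrt{I\big((\chi_{l,t},y_{B_l}^t);G_{A_m\setminus B_l}|G_Z\big)}.$$

A nonnegative integer variable with mean at most $L$ has entropy at most $1+\log(1+L)$. The consumption of a resource in a small block has mean at most $\eta^{-1/2}$. Thus $y_b^t$ and $(\chi_{l,t},y_{B_l}^t)$ have entropy at most some $h$ with $1\le h=O(\log(1/\eta))$.

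Apply Lemma 4 to the family of each block with $X=y_b^t$, and to the family of each segment with $X=(\chi_{l,t},y_{B_l}^t)$. Multiplying by $\nu_{b,t}$ and $\lambda_{l,t}W_l$ respectively and summing gives $E\Delta_1=O(\sqrt{h/s}\,N)$.

Choose $s=\lceil\sqrt{h/q}\,\rceil$. Both errors are then $O((hq)^{1/4}N)=O(\varepsilon N)$, and the result follows from (11). □

## 7 Bid prices

Given one table $V_{b,t}(r_b)$ per block, define the net fare of an available product as its fare minus its bid prices:
$$\phi_{j,t}(r)=f_j-\sum_b\big[V_{b,t+1}(r_b)-V_{b,t+1}(r_b-a_{j,b})\big].$$
Terms involving unavailable products are taken to be zero. Define the threshold $z_{l,t}(r_{B_l})$ as the solution of
$$z=\sum_{j\in\mathcal C_l}w_jE_t\big[\mathbb 1_{[a_j\le r]}(\phi_{j,t}-z)^+\,\big|\,r_{B_l}\big].\tag{12}$$
There is exactly one solution, since the right side is continuous and nonincreasing in $z$.

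**Proposition 3.** *$PF$ has an optimal solution, with associated tables, such that for every available product*
$$x_{j,t}=w_jx_{0,t}^l\ \text{ if }\phi_{j,t}>z_{l,t},\qquad x_{j,t}=0\ \text{ if }\phi_{j,t}<z_{l,t}.\tag{13}$$
*The tables satisfy $V_{b,\tau+1}=0$ and*
$$V_{b,t}(r_b)=V_{b,t+1}(r_b)+\sum_{l:\,b\in B_l}\lambda_{l,t}E_t[z_{l,t}|r_b]+\sum_{l:\,b\notin B_l}\lambda_{l,t}\sum_{j\in\mathcal C_l:\,b\in A_j}E_t[x_{j,t}(\phi_{j,t}-z_{l,t})|r_b].\tag{14}$$

*Proof.* Use the ratios $v_{j,t}=x_{j,t}/x_{0,t}^l$ as variables. They lie in the box $0\le v_{j,t}\le w_j\mathbb 1_{[a_j\le r]}$. Conversely, every point of the box determines a feasible solution, period by period, through $x_0^l=1/(1+\sum_jE_t[v_j|r_{B_l}])$ and (7). By compactness an optimal $v$ exists. We work backward from $t=\tau$.

Let $\Phi_{t+1}$ be the objective over periods $t+1,\dots,\tau$ under $v$, viewed as a function of the entries of $\mu_{t+1}$. We treat these entries as free variables, with each expectation summing only over the blocks in the relevant scope. The function is smooth near the optimal $\mu_{t+1}$. Let $V_{b,t+1}(r_b)$ be its partial derivatives there.

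By (7) and the chain rule, a change in the period-$t$ ratios has the same first-order effect on the objective as on
$$\sum_l\lambda_{l,t}E_t[\zeta_l],\qquad\text{where }\zeta_l(r_{B_l})=\frac{\sum_jE_t[\phi_jv_j|r_{B_l}]}{1+\sum_jE_t[v_j|r_{B_l}]}.\tag{15}$$
The derivative of (15) in $v_j(r_{A_j})$ is $\lambda_{l,t}\mu_t(r_{A_j})x_0^l(\phi_j-\zeta_l)$, where $\mu_t(r_A)=\prod_{b\in A}\mu_{b,t}(r_b)$. Optimality therefore gives (13), with $\zeta_l$ in place of $z_l$, wherever $\lambda_{l,t}\mu_t(r_{A_j})>0$.

The identity $\zeta_l=\sum_jE_t[v_j(\phi_j-\zeta_l)|r_{B_l}]$ then shows that $\zeta_l$ solves (12) wherever $\lambda_{l,t}\mu_t(r_{B_l})>0$. Reset the remaining period-$t$ ratios to obey (13). This changes neither $\mu$ nor the objective, and it makes $\zeta_l=z_l$ everywhere.

By the chain rule again, the gradient of $\Phi_t$ is $V_{t+1}$ plus the gradient of (15) in $\mu_t$. A block in $B_l$ enters through the outer expectation, which gives the first sum in (14). Any other block enters through $\zeta_l$, which gives the second. □

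The *table policy* uses this solution at the actual state $r$, with no virtual capacities and no discarding. It applies Lemma 1 to the probabilities $x_{j,t}(r)/T_{l,t}(r)$. By (13), it offers every available product whose net fare exceeds the threshold, and none whose net fare is below it. The solution of $PF$ prescribes how ties are randomized.

Suppose every product lies within its segment's core, as in the hub-and-spoke example. Then (12) reads $z=\sum_jw_j(\phi_j-z)^+$ over the available products. Every set $S$ satisfies $\sum_{j\in S}w_j(\phi_j-z)\le z$, which is equivalent to $\sum_{j\in S}P_j^l(S)\phi_j\le z$. Equality holds for the sets offered. The table policy is therefore greedy for $\hat V_t(r)=\sum_bV_{b,t}(r_b)$.

**Theorem 2.** *On an $\eta$-thin instance, let $L^*=\sum_t\max_b\nu_{b,t}$. The expected revenue of the table policy is at least*
$$V^{DP}-O\big(\varepsilon+e^{(4k+5)L^*}\eta^{1/4}\big)FN.$$

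*Proof.* If $L^*>\eta^{-1/2}$, the claim is trivial because $V^{DP}\le FN$. So assume $L^*\le\eta^{-1/2}$, in which case every block is small. We couple the table policy with the tracking policy for the same solution.

Let $\rho_t(r)$ be the vector of the table policy's sale probabilities. Its entries are $\lambda_{l,t}v_j/(1+\sum_{j'\in\mathcal C_l}v_{j'})$. Suppose the state of one block $b$ changes. A segment with $b\in B_l$ contributes at most $2\lambda_{l,t}$ to the $\ell_1$ change in $\rho_t$. In any other segment, only the ratios $v_j$ with $b\in A_j$ change, each by at most $w_j$. The map $v\mapsto v/(1+\|v\|_1)$ is 2-Lipschitz in $\ell_1$, so the total change is at most $2\nu_{b,t}$.

Let $K_t$ count the blocks on which the table policy's state differs from $R^t$, and put $\bar\nu_t=\max_b\nu_{b,t}$. The tracking policy's sale probabilities are within $\Gamma_t+\ell_t$ of $\rho_t(R^t)$ in $\ell_1$. We can therefore couple the two sales so that they differ with probability at most $2\bar\nu_tK_t+\Gamma_t+\ell_t$.

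Differing sales raise $K_t$ by at most $2(k+1)$, and each discard raises it by at most 1. The conditional expected number of discards is $\sum_{b,a}(u_b-\tilde U_b)\le\Gamma_t+(k+1)\ell_t$. Hence
$$EK_{t+1}\le\big(1+4(k+1)\bar\nu_t\big)EK_t+O(E\Gamma_t+E\ell_t).$$
Lemma 3 and Proposition 1 now give $EK_t=O(e^{4(k+1)L^*}\eta^{1/4}N)$. The expected number of periods with differing sales is thus $O(e^{(4k+5)L^*}\eta^{1/4}N)$, and each costs at most $F$. Theorem 1 completes the proof. □

In both examples of §3.3, $L^*$ is bounded whenever the expected number of customers per block is bounded.

## 8 Limits of tractable approximations

### 8.1 Separable linear programs remain loose

Let $V^{PL}$ be the least value of $\hat V_1(r^1)$ over functions that are sums of single-resource terms, vanish at $\tau+1$, and satisfy (1) with "$\ge$". This is the piecewise-linear bound. It is at most the $AF$ bound, and hence at most $CDLP$ and the relaxations of [13].

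**Proposition 4.** *For every $n\ge2$ there is a stationary, $(1/n)$-thin hub-and-spoke instance with $g=k=1$ and $FN=12n$ such that*
$$V^{DP}\le\tfrac23n+1,\qquad V^{PL}\ge(1-e^{-2})n.$$
*In particular, $V^{PL}>1.29\,V^{DP}$ for large $n$.*

*Proof.* Take $n$ inbound and $n$ outbound legs with one seat each, and let $\tau=4n$. Each inbound-outbound pair is the core of a segment with arrival probability $1/n^2$. The segment has one product, which uses both legs and has fare 1 and weight 1. Take $\nu_{b,t}=1/n$.

If $s$ seats remain on each side, a sale has probability at most $s^2/(2n^2)$. So $n^2/(s+1)$ grows by at most $1/2$ per period in expectation, and its expected final value is at most $3n$. By Jensen's inequality, the expected final value of $s$ is at least $n/3-1$. This proves the first bound.

Let $\hat V$ be feasible for $V^{PL}$ and let $h_t=(1-\frac1{2n})^{t-1}$. Multiply the period-$t$ inequality for the full state, with all products offered, by $h_t$. Multiply the inequality for the empty state by $1-h_t$, and add the two. In this mixture each seat is present with probability $h_t$ before the period and $h_{t+1}$ after it. Since $\hat V$ is separable, the sum over $t$ telescopes to
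$$\hat V_1(r^1)\ge\tfrac12\sum_th_t\ge(1-e^{-2})n.\qquad\square$$

Here $L^*=4$, so by Theorem 2 a greedy policy for a separable function loses only $o(n)$. On these instances separable functions are adequate for control, although the upper bounds they provide remain loose.

### 8.2 Vanishing error is NP-hard

**Proposition 5.** *There is a constant $\delta>0$ such that, for every fixed $\eta\in(0,1/2]$, it is NP-hard to compute $V^{DP}$ within $\delta FN$ on $\eta$-thin instances with $g=k=1$ and nonstationary arrivals.*

*Proof.* Maximum independent set is APX-hard on cubic graphs (Alimonti and Kann [1]). On $n$ vertices its value $\alpha^*$ is at least $n/4$. So for some rational $\delta_0\in(0,1)$, computing $\alpha^*$ within $\delta_0n$ is NP-hard.

Let $\theta=\delta_0/20$ and $M=\lceil1/\eta\rceil$. Create $M$ unit-capacity resources for each vertex. The core of each segment below is the set of resources that its products use. The horizon has two phases.

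- The first phase lasts $\lceil2\log(1/\theta)\rceil nM$ periods. Each resource has its own segment, with arrival probability $1/(nM)$ and one product of fare 1 and weight 1.
- The second phase lasts $nM$ periods. For each edge, and each pair of resources with one from each endpoint, there is a segment with arrival probability $\theta/(nM^2)$. It has one product on each of the two resources, with fare and weight $1/\theta$.

The instance is $\eta$-thin, with $\nu_{b,t}=1/(nM)$ in the first phase and $3\theta/(nM)$ in the second. Moreover, $FN\le CnM$ for a constant $C$ that depends only on $\theta$.

Suppose a fraction $y_v$ of the resources of vertex $v$ is sold in the first phase. The conditional expected total revenue is then at most
$$M\Big(\sum_vy_v+\sum_{\text{edges }uv}(1-y_uy_v)\Big).$$
This function is multilinear, so it is maximized at a 0/1 vector. The size of a vertex set minus the number of edges inside it is at most $\alpha^*$. Hence $V^{DP}\le M(3n/2+\alpha^*)$.

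Conversely, offer only the resources of a maximum independent set in the first phase. Each sells with probability at least $1-\theta$. In the second phase, offer each segment one product whose vertex lies outside that set. Its resource is already gone with probability at most $3\theta$. Otherwise an arriving customer buys it with probability at least $1-\theta$. Hence $V^{DP}\ge(1-4\theta)M(3n/2+\alpha^*)$.

Thus $V^{DP}/M-3n/2$ is within $\delta_0n/2$ of $\alpha^*$, and we can take $\delta=\delta_0/(2C)$. □

## 9 Contribution

For MNL segments with disjoint consideration sets, we have shown that the choice dynamic program on a thin network reduces to a compact deterministic program. The additive error, per unit of demand and fare, vanishes with $\eta$ uniformly over capacities, horizons and network sizes. It gives a vanishing relative error whenever $V^{DP}$ is of order $FN$. Every feasible solution of the program, including a local optimum, yields a policy that nearly attains its objective value. When demand per block is bounded, bid-price tables with prescribed tie-breaking are asymptotically optimal, even where the affine and piecewise-linear bounds stay far from the optimal revenue.

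The results are asymptotic, and their constants are too large to say anything numerical about a network with eight spokes. We do not know the best exponent in Theorem 1, and we have not treated overlapping consideration sets. The recursion (14) suggests alternating backward and forward passes to compute the tables. By Proposition 5, no polynomial-time procedure of this kind finds a near-global optimum on all thin networks unless P = NP.
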